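# Overlapping Windows and Intersections of Regular Patterns with Bounded Constant Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cano and García learn unions of regular (erasing) pattern languages with constant segments of length at most $m$ by placing them in the class $\mathcal{LJ}^+_{m+1}$, which is defined by overlapping windows of length $m+1$. We determine how far this inclusion can be reversed. For $k,q\ge2$, let $\mu(k,q)$ be the least $m$ such that every language of $\mathcal{LJ}_k^+$ over $q$ letters is obtained from such pattern languages by finite unions and intersections. We prove that $\mu(k,q)$ is finite. For each fixed $k$ it is $\Theta(q^{\lfloor(3k-1)/2\rfloor})$, and for each fixed $q$ it is $q^{3k/2}$ up to factors polynomial in $k$. With unions alone no $m$ suffices, whereas $m=2k-1$ suffices if complements are also allowed.

## 1 Introduction

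Pattern languages, due to Angluin [1], are a standard object of learning from positive data. Shinohara and Arimura [2] proved that unbounded unions of regular pattern languages can be identified when the constant segments have length at most a fixed $m$. De Brecht and Yamamoto [3] later bounded the mind change complexity of this task. Cano and García [4] obtained an efficient algorithm for the class $\mathcal{RPL}_m^+$ of these unions from the inclusion

$$\mathcal{RPL}_m^+\subseteq\mathcal{LJ}_{m+1}^+ .$$

A language of $\mathcal{LJ}_k^+$ is specified by sequences of factors of length $k$ that must occur in order. These factors may overlap, while the segments of a pattern may not.

Descriptions by overlapping factors go back to Simon [5] and Straubing [6]. Their positive version was studied by Pin and Weil [7] and by Glaßer and Schmitz [8]. Both hierarchies exhaust the languages of dot-depth $1/2$, so each language of $\mathcal{LJ}_k^+$ is a union of regular pattern languages. Kufleitner and Lauser [9] bound the length of these patterns in terms of a semigroup recognizing the language. We know of no earlier bound on the segments that holds for the whole class $\mathcal{LJ}_k^+$.

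For unions alone there is no such bound (Proposition 3). However, $\mathcal{LJ}_k^+$ is closed under intersection, which is why a sample has a least hypothesis in it. It is therefore natural to allow intersections of patterns too. Let $\mu(k,q)$ be the least segment length that then suffices over $q$ letters, and put

$$\ell(k)=\lfloor(3k-1)/2\rfloor .$$

For all $k,q\ge2$ we prove

$$c_q\,k^{-9}q^{3k/2}\ \le\ \mu(k,q)\ \le\ 104\,k^3q^{\ell(k)},$$

where $c_q>0$ depends only on $q$. For $q\ge22$ we also prove $\mu(k,q)>\lfloor(q-8)/7\rfloor^{\ell(k)}$.

Thus the inclusion of [4] has a converse over every alphabet, at an exponential cost. The cost grows like the $3/2$ power of the number $q^k$ of possible windows. No bound is independent of the alphabet, even for $k=2$. The cost comes from the absence of negation: with complements, segments of length $2k-1$ are enough.

Section 3 proves the upper bound. Section 4 proves the lower bounds and draws a consequence for the algorithm of [4]. Section 5 treats complements.

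## 2 Preliminaries

Throughout, $\Sigma$ is an alphabet of $q\ge2$ letters, $k\ge2$ and $m\ge1$. For $x=a_1\cdots a_n$ we write $x(i,j]$ for the factor $a_{i+1}\cdots a_j$. We write $u\mid v$ if $u$ is a *subword*, that is, a subsequence, of $v$.

When two words $x,y$ are given, we say that $x(i,j]$ *occurs at shift* $d$ if $y(i+d,j+d]$ is defined and equals $x(i,j]$. This notion depends on the position of the factor in $x$ as well as on its letters.

### 2.1 Window Languages

The *windows* of $x$ are its factors of length $k$. Listed from left to right, they form a word $W_k(x)$ over the alphabet $\Sigma^k$. Note that $W_k(x)\mid W_k(y)$ if and only if the successive windows of $x$ occur at nondecreasing shifts.

Write $x\le_k y$ if either $x=y$ or all of the following hold:

- $|x|\ge k$;
- $x$ and $y$ have the same prefix and the same suffix of length $k-1$;
- $W_k(x)\mid W_k(y)$.

On a finite sample $S$, the hypothesis of Algorithm 2 of [4] is

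$$H_k(S)=\{y : x\le_k y\text{ for some }x\in S\}.$$

The class $\mathcal{LJ}_k^+$ consists of these languages. Words shorter than $k$ are treated here as in Section 4 of [4]. By Higman's lemma [10], $\le_k$ is a well quasi-order, so $\mathcal{LJ}_k^+$ is the class of all sets that are upward closed for $\le_k$.

### 2.2 Pattern Languages

As in [4], variables may be erased. An *$m$-bounded pattern language* is thus a language

$$K=u_0\Sigma^*u_1\cdots\Sigma^*u_n,\qquad n\ge0,\quad |u_i|\le m,$$

and $\mathcal{RPL}_m^+$ consists of the nonempty finite unions of such languages.

Fix a factorization of $x\in K$ according to this product. Call $c$, with $0<c<|x|$, a *cut* if positions $c$ and $c+1$ do not lie in the same segment $u_i$. Inserting arbitrary words at cuts keeps the word in $K$. Every factor of $x$ longer than $m$ has a cut in its interior.

Write $x\preceq_m y$ if every $m$-bounded pattern language containing $x$ contains $y$. The next proposition is Theorem 3 of [4], stated for orders.

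**Proposition 1.** [4] *If $k>m$ and $x\le_k y$, then $x\preceq_m y$.*

*Proof.* Assume $x\ne y$, so that $|x|\ge k$, and let $x\in K$ as above. Then $n\ge1$. The windows of $x$ occur at nondecreasing shifts between $0$ and $|y|-|x|$. Move an inner segment $x(i,j]$ by the shift of the window that starts just after position $\min(i,|x|-k)$. Move $u_0$ by $0$ and $u_n$ by $|y|-|x|$. The segments remain disjoint and in order, so $y\in K$. $\square$

For a nonempty finite sample $S$, let $\mathrm{Cl}_m(S)$ be the intersection of all languages of $\mathcal{RPL}_m^+$ that contain $S$. It consists of the words that must belong to the target once $S$ has been seen. We have

$$\mathrm{Cl}_m(S)=\{y : x\preceq_m y\text{ for some }x\in S\}.$$

The inclusion from right to left is clear. If $y$ is outside the right side, choose for each $x\in S$ a pattern language containing $x$ but not $y$, and take the union.

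**Proposition 2.** *The following conditions are equivalent.*

1. *Every language of $\mathcal{LJ}_k^+$ is a finite union of finite intersections of $m$-bounded pattern languages.*
2. *$x\preceq_m y$ implies $x\le_k y$.*
3. *$\mathrm{Cl}_m(S)\subseteq H_k(S)$ for every nonempty finite $S$.*

*Proof.* The formula for $\mathrm{Cl}_m$ shows that conditions 2 and 3 are equivalent. Under condition 1, $H_k(\{x\})$ is upward closed for $\preceq_m$, which gives condition 2.

Under condition 2, every language of $\mathcal{LJ}_k^+$ is upward closed for $\preceq_m$. By Proposition 1, $\preceq_m$ is a well quasi-order, so the language is a finite union of sets $\mathrm{Cl}_m(\{x\})$. Each of these is the intersection of the finitely many $m$-bounded pattern languages containing $x$. $\square$

**Definition 1.** $\mu(k,q)$ is the least $m\ge1$ for which these conditions hold. They then hold for all larger $m$.

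Intersections cannot be dispensed with.

**Proposition 3.** *For every $m$, some nonempty language of $\mathcal{LJ}_k^+$ is not in $\mathcal{RPL}_m^+$.*

*Proof.* Let $a\ne b$ be letters and $n>\max(k,m)$. An $m$-bounded pattern language containing $a^n$ contains some $a^iba^{n-i}$ with $0<i<n$. This word has fewer windows equal to $a^k$ than $a^n$ has. It is therefore not in $H_k(\{a^n\})$. $\square$

## 3 Simulating Windows by Bounded Constant Segments

In this section we prove the upper bound.

**Theorem 1.** *For all $k,q\ge2$, $\ \mu(k,q)\le104\,k^3q^{\ell(k)}$.*

Put

$$h=k-1,\quad \ell=\ell(k),\quad Q=q^\ell,\quad T=26h^2Q,\quad M=52k^3Q,\quad m=2M.$$

Let $x\preceq_m y$ and $n=|x|$. If $n\le m$, then $y=x$. So let $n>m$. The two words have the same prefix and the same suffix of length $h$. We assume for the rest of the section that $W_k(x)\nmid W_k(y)$ and derive a contradiction.

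Match the windows greedily. Set $g(b)=0$ for $b<k$. For $k\le b\le n$, let $g(b)$ be the least $d\ge g(b-1)$ such that $x(b-k,b]$ occurs at shift $d$, or $\infty$ if there is none. Then $g$ is nondecreasing and $g(n)=\infty$. Induction on $b$ gives the following rule:

$$\text{if } b\ge a+h \text{ and } x(a,b]\text{ occurs at a shift } d\ge g(a+h),\text{ then } g(b)\le d. \tag{1}$$

The first lemma finds a long factor of $x$ whose prefixes and suffixes occur alternately in $y$ while the greedy matching advances slowly.

**Lemma 1.** *There are positions $a_0\ge0$, $A=a_0+M$ and $Z=a_0+2M<n$ with the following property. For each $j\in[A,Z-h]$, the factor $x(a_0,j]$ occurs at a shift $\pi_j$ and the factor $x(j,Z]$ occurs at a shift $\sigma_j$, where*

$$g(j)\le\pi_j\le\sigma_j<g(j+h). \tag{2}$$

*Proof.* Define $f$ and $F$ recursively, starting from $f(0)=0$. For $0\le a<b\le\min(a+m,n)$, let $F(a,b)$ be the least $d\ge f(a)$ such that $x(a,b]$ occurs at shift $d$. Let $f(b)$ be the maximum of $F(a,b)$ over these $a$.

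We check by induction on $b$ that $F(a,b)$ exists. Following the maxima back from $a$ gives

$$0=i_0<\dots<i_r=a<i_{r+1}=b$$

with $f(i_s)=F(i_{s-1},i_s)$ for $1\le s\le r$. The $m$-bounded pattern language $\Sigma^*x(i_0,i_1]\Sigma^*\cdots\Sigma^*x(i_r,i_{r+1}]\Sigma^*$ contains $x$, hence $y$. Its segments therefore occur at shifts $0\le d_1\le\dots\le d_{r+1}$. By induction on $s$, $F(i_{s-1},i_s)$ exists and is at most $d_s$. Note also that $F(a,b)$ is nondecreasing in $b$.

Since $g(n)=\infty$, rule (1) gives

$$F(a,n)<g(a+h)\qquad\text{for } n-m\le a\le n-h. \tag{3}$$

Call $a\in[0,n-M]$ *late* if $F(a,a+M)\ge g(a+h)$. Position $0$ is late. By (3), every late position is smaller than $n-m$. Let $a_0$ be the largest late position, and put $\pi_j=F(a_0,j)$ and $\sigma_j=F(j,Z)$.

We have $\pi_j\ge F(a_0,A)\ge g(a_0+h)$, so (1) gives $g(j)\le\pi_j$. By definition, $\pi_j\le f(j)\le\sigma_j$. If $j\le n-M$, then $j$ is not late, and $\sigma_j\le F(j,j+M)<g(j+h)$. Otherwise $\sigma_j\le F(j,n)<g(j+h)$ by (3). $\square$

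Let $C=A+M/2$.

**Lemma 2.** *If $j,j'\in[A,C]$ and $\sigma_j\ne\sigma_{j'}$, then $|\sigma_j-\sigma_{j'}|>T$.*

*Proof.* Otherwise $x(C,Z]$ occurs at two distinct shifts at distance at most $T$, so it has a period at most $T$. Taking a multiple if necessary, it has a period $p\in[h,T]$.

Thus $x(C,Z-p]=x(C+p,Z]$. The latter is a suffix of $x(C+h,Z]$, so $x(C,Z-p]$ occurs at shift $\sigma_{C+h}+p\ge g(C+h)$. By (1),

$$g(Z-p)\le\sigma_{C+h}+p.$$

On the other hand, $C+(p+2)h\le Z-p$, because $pk+2h\le k(T+2)\le M/2$. By (2), we have $g(C+2h)>\sigma_{C+h}$, and each further step of length $h$ increases $g$. Hence $g(C+(p+2)h)>\sigma_{C+h}+p$, a contradiction. $\square$

We now follow the greedy matching in stages. Let $b_0=A$. As long as $b_{r-1}\le C$, define

$$s_r=\sigma_{b_{r-1}},\qquad b_r=\min\{b: g(b)>s_r\},\qquad p_r=\pi_{b_r}-s_r .$$

By (2), $b_{r-1}<b_r\le b_{r-1}+h$. For $r\ge1$ with $b_r\le C$, Lemmas 1 and 2 give

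$$g(b_r-1)\le s_r<s_r+p_r\le s_{r+1}<g(b_r+h),\qquad s_{r+1}-s_r>T. \tag{4}$$

Moreover,

$$x(b_r,Z]\text{ occurs at shift }s_r,\qquad x(a_0,b_r]\text{ occurs at shift }s_r+p_r. \tag{5}$$

Let $X_r=x(b_r-k,b_r+h]$, a factor with $k$ windows. Let $U_r$ and $V_r$ be its prefix and its suffix of length $\ell$. Each of them contains $\lceil k/2\rceil$ of these windows, which is the source of the exponent $\ell$.

**Lemma 3.** *Let $r\ge1$ and $b_r\le C$. There are no $d,d'$ with $s_r\le d\le d'\le s_{r+1}$ such that $U_r$ occurs at shift $d$ and $V_r$ occurs at shift $d'$.*

*Proof.* Suppose there are. Since $d\ge g(b_r-1)$, rule (1) applied to $U_r$ gives $g(b_r-k+\ell)\le d$. Since $2\ell\ge3k-2$, we have $b_r+2h-\ell\le b_r-k+\ell$. So (1) also applies to $V_r=x(b_r+h-\ell,b_r+h]$ at shift $d'$. It gives $g(b_r+h)\le s_{r+1}$, contrary to (4). $\square$

*Proof of Theorem 1.* Call $r$ *active* if $A+2h\le b_r<A+2h+T/2$. The active indices are consecutive, and there are at least $T/(2h)=13hQ$ of them. For each of them, $b_{r+1}\le C$.

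*Step 1: if $r$ is active, then $p_r<3h$ or $p_r>T$.*

Suppose that $p=p_r$ lies in $[3h,T]$. By (5),

$$x(b_r-p,b_r]=y(b_r+s_r,\,b_r+s_r+p]=x(b_r,b_r+p].$$

There is an $i\ge1$ with $b_r-2h<b_i\le b_r-h$. The factor $X_i$ lies in $x(b_r-3h,b_r]$, so it is repeated $p$ places to the right, inside $x(b_i,Z]$. By (5) and (4), $X_i$ occurs at shift $s_i+p\le s_{i+1}$. This contradicts Lemma 3 with $d=d'$.

Call an active $r$ *good* if $U_r=U_i$ for some active $i\ge r+3h$, and $V_r=V_{i'}$ for some active $i'\le r-3h$. These are equalities of words.

*Step 2: if $r$ is good, then $p_r<3h\le p_{r+1}$.*

Put $u=b_i-b_r$ and $v=b_r-b_{i'}$. Both lie in $[3h,T/2]$. The factor $U_i$ lies in $x(b_r,Z]$, so $U_r$ occurs at shift $d=s_r+u$. The factor $V_{i'}$ lies in $x(a_0,b_r]$, so $V_r$ occurs at both of the shifts

$$d_1=s_r+p_r-v,\qquad d_2=s_{r+1}+p_{r+1}-v .$$

If $p_r>T$, then $d\le d_1\le s_{r+1}$. If $p_{r+1}<3h$, then $d\le d_2\le s_{r+1}$, by (4). Lemma 3 excludes both cases. Step 1 now gives $p_r<3h$.

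*Step 3: counting.*

By Step 2, no two consecutive indices are good. Fix a word of length $\ell$. Among the active $r$ for which $U_r$ is this word, all but the last $3h$ satisfy the first requirement for being good. The symmetric statement holds for $V_r$. Hence at most $6hQ$ active indices are not good.

The active indices contain at least $6hQ+1$ disjoint pairs of consecutive indices. One of these pairs consists of two good indices, a contradiction.

Therefore $x\le_k y$, and Proposition 2 applies. $\square$

## 4 Forcing Long Constant Segments

In this section we construct words with $x\preceq_m y$ and $x\not\le_k y$ for large $m$. A small case shows how this can happen.

*Example 1.* Let $x=abcde$ and $y=abecdbcade$. A 2-bounded pattern language containing $x$ includes one of

$$a\Sigma^*bc\Sigma^*de,\qquad ab\Sigma^*c\Sigma^*de,\qquad ab\Sigma^*cd\Sigma^*e .$$

All three contain $y$, so $x\preceq_2y$. But in $y$ the only occurrence of $cd$ precedes the only occurrence of $bc$. Hence $x\not\le_2y$.

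**Theorem 2.** *Let $k\ge2$.*

*(a) If $q\ge22$, then $\mu(k,q)>\lfloor(q-8)/7\rfloor^{\ell(k)}$.*

*(b) For each $q\ge2$ there is $c_q>0$, independent of $k$, such that $\mu(k,q)\ge c_q\,k^{-9}q^{3k/2}$.*

The construction starts from a word in which each letter records one digit of its own position. Digit expansions also underlie the permutations with short common subsequences of Beame and Huynh-Ngoc [11]. Here the digits must be scheduled so that a sliding window meets them in increasing order and then in decreasing order.

Fix integers $\kappa\ge2$ and $B\ge2$. In this section,

$$h=\kappa-1,\qquad t=\lfloor h/2\rfloor,\qquad N=B^{\ell(\kappa)},\qquad R=\lfloor N/h\rfloor .$$

The *level* of an integer $p\ge0$ is its distance to the nearest multiple of $h$. It lies in $\{0,\dots,t\}$. Put $\nu_j=2$ if $j=0$ or $2j=h$, and $\nu_j=3$ for the other levels. Let $\theta_j=\nu_0+\dots+\nu_{j-1}$, with $\theta_0=0$. Then $\theta_{t+1}$ is $3t+2$ for odd $h$ and $3t+1$ for even $h$. In both cases $\theta_{t+1}=\ell(\kappa)$.

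Number the integers of level $j$ in increasing order, starting from $0$. If $p$ receives the number $i$, set $\tau(p)=\theta_j+(i\bmod\nu_j)$. We need two properties.

- The function $\tau$ has period $6h$, since $6h$ consecutive integers include $6$ or $12$ of each level.
- If $p$ has level $j$, then $[p,p+h]$ contains exactly $\nu_j$ integers of level $j$. So $\tau$ takes all the values $\theta_j,\dots,\theta_{j+1}-1$ on this interval.

Define $z=z_0z_1\cdots z_{N+h}$ by

$$d_p=\lfloor p/B^{\tau(p)}\rfloor\bmod(B+1),\qquad z_p=\begin{cases}\big((p/h)\bmod 6,\ d_p\big)&\text{if $h$ divides $p$,}\\ d_p&\text{otherwise.}\end{cases}$$

This is a word over an alphabet $\Delta$ of $7(B+1)$ letters. We call the letters that are pairs *marked*.

Let $e_p=z_p\cdots z_{p+h}$ and $E=W_\kappa(z)=e_0e_1\cdots e_N$. For $0\le r\le R$, let $E_r$ be $E$ with the term of index $rh$ deleted.

**Lemma 4.** *$E$ is not a subword of $E_0E_1\cdots E_R$.*

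*Proof.* We first show that

$$\text{if } e_p=e_{p'}\text{ and $p$ has level $j$, then } |p-p'|\notin[B^{\theta_j},B^{\theta_{j+1}}]. \tag{6}$$

Each $e_p$ contains a marked letter, so $p\equiv p'\pmod{6h}$. Suppose that $B^s\le|p-p'|\le B^{s+1}$ with $\theta_j\le s<\theta_{j+1}$. Choose $i\in[0,h]$ with $\tau(p+i)=s$. Then also $\tau(p'+i)=s$. The integers $\lfloor(p+i)/B^s\rfloor$ and $\lfloor(p'+i)/B^s\rfloor$ differ by at least $1$ and at most $B$. Hence $d_{p+i}\ne d_{p'+i}$, a contradiction. This proves (6).

Write $E_0\cdots E_R=G_0\cdots G_{R-1}\,e_{Rh+1}\cdots e_N$, where

$$G_r=(e_{rh+1}\cdots e_N)(e_0\cdots e_{rh+h-1}).$$

We claim that $e_{rh}\cdots e_{rh+h}\nmid G_r$ for $r<R$. This word has at least $2t+1$ terms. In an embedding, either its first $t+1$ terms would be matched in the first bracket, or its last $t+1$ terms in the second.

In the first case, $e_{rh+j}$ is matched with $e_{rh+j+\delta_j}$ for $0\le j\le t$. In the second, $e_{rh+h-j}$ is matched with $e_{rh+h-j-\delta_j}$. In either case

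$$1\le\delta_0\le\dots\le\delta_t\le N.$$

Both $rh+j$ and $rh+h-j$ have level $j$. By (6) and induction, $\delta_j>B^{\theta_{j+1}}$ for every $j$. Thus $\delta_t>N$, a contradiction that proves the claim.

Now suppose that $E$ embeds in $E_0\cdots E_R$. By the claim and induction on $r$, the term $e_{rh}$ is matched after the prefix $G_0\cdots G_{r-1}$. Then $e_{Rh}\cdots e_N$ embeds in the shorter word $e_{Rh+1}\cdots e_N$, which is impossible. $\square$

Let $0\in\Sigma$, and let $\varphi:\Delta^*\to\Sigma^*$ be a nonerasing morphism. Put

$$x=0^{N+k}\varphi(z)\,0^{N+k}.$$

Consider the factor $\varphi(z_{rh}\cdots z_{rh+h})$ at its place in $x$. Let $P_r$ be the prefix of $x$ that stops just before the last letter of this factor. Let $S_r$ be the suffix of $x$ that starts just after its first letter. Put

$$y=(P_00^kS_0)(P_10^kS_1)\cdots(P_R0^kS_R).$$

An occurrence of $\varphi(e_p)$ in $y$ is *aligned* if it lies within some $P_r$ or $S_r$ and is there the image of an occurrence of $e_p$ in $z$.

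**Lemma 5.** *Suppose that, for every $p$, we have $|\varphi(e_p)|\le k$ and all occurrences of $\varphi(e_p)$ in $y$ are aligned. Then $\mu(k,q)>N$.*

*Proof.* Let $K$ be an $N$-bounded pattern language containing $x$. The factor $\varphi(z_0\cdots z_{(R+1)h})$ is longer than $N$, so it has a cut $c$ in its interior. The factors $\varphi(e_{rh})$ cover it, and consecutive ones overlap. Hence $c$ is interior to one of them, and for that $r$,

$$P_r0^kS_r\in x(0,c]\,\Sigma^*\,x(c,|x|]\subseteq K.$$

The word $y$ has $P_r0^kS_r$ as a factor, and both words begin and end with $0^N$. The product defining $K$ has at least one term $\Sigma^*$, so $y\in K$. Thus $x\preceq_Ny$.

Suppose that $x\le_ky$. The words $\varphi(e_0),\dots,\varphi(e_N)$ are prefixes of windows of $x$ at strictly increasing positions. They therefore occur in $y$ at strictly increasing positions, and these occurrences are aligned. The windows of $z$ whose images lie within $P_r$ are those of index less than $rh$. Those whose images lie within $S_r$ have index greater than $rh$. Hence $E\mid E_0\cdots E_R$, contrary to Lemma 4. $\square$

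*Proof of Theorem 2.* (a) Take $\kappa=k$ and $B=\lfloor(q-8)/7\rfloor$. Let $\varphi$ map $\Delta$ injectively into $\Sigma\setminus\{0\}$. No $\varphi(e_p)$ contains $0$, so all its occurrences are aligned. Apply Lemma 5.

(b) We synchronize by long runs of zeros, as in the codes of Gilbert [12]. Let $0,1\in\Sigma$ and put

$$\lambda=\lceil\log_q6k\rceil,\qquad B=q^\lambda-2,\qquad \kappa=\lfloor(k-16)/\lambda\rfloor-4.$$

We may assume $\kappa\ge2$, since the finitely many other $k$ only affect $c_q$. Let $w_0,\dots,w_B$ be the words of length $\lambda$ other than $0^\lambda$. Define

$$\varphi(d)=w_d,\qquad \varphi(\rho,d)=1\,0^{2\lambda+\rho}\,1^{6-\rho}\,w_d\,1 .$$

Call the images of letters *cells*. Distinct letters have distinct cells, and no cell consists only of zeros. Marked cells have length $3\lambda+8$, and they begin and end with $1$. Each $e_p$ has at most two marked letters, so $|\varphi(e_p)|\le(\kappa+4)\lambda+16\le k$.

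The word $y$ consists of *pieces*, which are prefixes and suffixes of $\varphi(z)$. Each piece has at least $k>2\lambda+5$ zeros on either side. In $\varphi(z)$, the only runs of at least $2\lambda$ zeros are those displayed in the marked cells. Hence a factor $10^{2\lambda+\rho}1$ of $y$ with $0\le\rho\le5$ lies in a piece and begins a marked cell.

An occurrence of $\varphi(e_p)$ in $y$ contains such a factor. Both in the occurrence and in the piece, exactly every $h$-th cell is marked. So their cell boundaries and their marked cells agree wherever they overlap.

Suppose that the occurrence extends beyond the piece. Each end of the piece is either a cell boundary or one letter short of the boundary of a marked cell. In the first case, a whole cell of the occurrence would consist of zeros. In the second, a marked cell would begin or end with $0$. Both are impossible, so the occurrence is aligned.

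Lemma 5 gives $\mu(k,q)>B^{\ell(\kappa)}$. Since $\ell(\kappa)\le3k/2$,

$$B^{\ell(\kappa)}\ge q^{\lambda\ell(\kappa)}\Big(1-\frac1{3k}\Big)^{3k/2}\ge\frac12\,q^{\lambda\ell(\kappa)}.$$

Also $\ell(\kappa)\ge3\kappa/2-1$ and $\kappa\lambda\ge k-16-5\lambda$, so $\lambda\ell(\kappa)\ge3k/2-24-9\lambda$. As $q^\lambda<6kq$, we obtain

$$\mu(k,q)>\tfrac12\,q^{3k/2-24}(6kq)^{-9}.\qquad\square$$

Theorems 1 and 2 describe what each window length achieves in the algorithm of [4]. Call $k$ *sound* for $\mathcal{RPL}_m^+$ if $H_k(S)\subseteq\mathrm{Cl}_m(S)$ for every nonempty finite $S$. This means that the algorithm never overgeneralizes. Call $k$ *complete* if the reverse inclusion always holds. This means that the algorithm accepts every word that the sample forces into the target.

**Corollary 1.** *The length $k\ge2$ is sound exactly when $k>m$. For fixed $q\ge2$ and $m\to\infty$, the largest complete length is $\frac23\log_qm+O(\log\log m)$.*

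*Proof.* Proposition 1 gives soundness for $k>m$. For $k\le m$, take $S=\{a^m\}$. Then $\mathrm{Cl}_m(S)=S$, while $a^{m+1}\in H_k(S)$. By Proposition 2, $k$ is complete exactly when $\mu(k,q)\le m$. Now apply Theorems 1 and 2(b). $\square$

## 5 Allowing Complements

In this section we show that complements reduce the required segment length from exponential to linear.

**Theorem 3.** *Over every finite alphabet, each language of $\mathcal{LJ}_k^+$ is a Boolean combination of $(2k-1)$-bounded pattern languages.*

We use the templates of Place, van Rooijen and Zeitoun [13]. A *template* over a finite alphabet $\Gamma$ is a finite sequence of *atoms*, each a letter or a nonempty subset of $\Gamma$. It is *reduced* if no letter is adjacent to a set containing it and no two adjacent sets are comparable under inclusion.

For each set $D$, fix a word $w_D$ listing its elements. A word *fits* a template *with order* $n$ if it splits into one factor per atom as follows. A letter atom corresponds to that letter. A set atom $D$ corresponds to a word of $D^*$ having $w_D^n$ as a subword. If no order is mentioned, it is $0$. A sequence of words *follows* the template if, for each $n$, all but finitely many terms fit it with order $n$.

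Let $\mathbf s^{(n)}$ be the word obtained from the template $\mathbf s$ by replacing each set $D$ by $w_D^n$. The *weight* $\|\mathbf s\|$ is the vector $(n_{|\Gamma|},\dots,n_1,n_0)$, where $n_0$ counts the letter atoms and $n_j$, for $j\ge1$, counts the set atoms of size $j$. Weights are ordered lexicographically.

The next lemma is a variant of known facts from [13, 14]. We include a proof.

**Lemma 6.** *(i) Every infinite sequence in $\Gamma^*$ has a subsequence that follows a reduced template.*

*(ii) Let $\mathbf s$ be reduced, and suppose that each $\mathbf s^{(n)}$ is a subword of some word fitting $\mathbf t$. Then $\|\mathbf s\|\le\|\mathbf t\|$, with equality only if $\mathbf s=\mathbf t$.*

*Proof.* (i) Use induction on $|\Gamma|$, the empty alphabet being trivial. If the terms contain arbitrarily high powers of $w_\Gamma$ as subwords, use the single atom $\Gamma$. Otherwise, greedy matching of these powers splits each term into boundedly many letters and words over proper subalphabets. Pass to a subsequence on which the splitting has constant form, and apply the induction hypothesis to each part in turn. Finally, reduce the resulting template by absorbing atoms into adjacent sets that contain them.

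(ii) Take $n$ greater than twice the length of $\mathbf t$, and embed $\mathbf s^{(n)}$ in a word fitting $\mathbf t$. For each set atom $D$ of $\mathbf s$, some copy of $w_D$ falls within the factor of a single set atom of $\mathbf t$. Map $D$ to that atom, which includes $D$. Map each letter atom to the atom in whose factor it is matched.

This map preserves order. The preimage of a letter atom is empty or is that letter. Since $\mathbf s$ is reduced, the preimage of a set atom $D$ either is the single atom $D$ or consists of letters and smaller sets. So each preimage weighs at most as much as its atom, with equality only if it equals that atom. Summing over the atoms of $\mathbf t$ gives the result. $\square$

*Proof of Theorem 3.* Suppose that $K\in\mathcal{LJ}_k^+$ is not such a combination. Enumerate the $(2k-1)$-bounded pattern languages. For each $i$ there are $x_i\in K$ and $y_i\notin K$ that none of the first $i$ of them distinguishes.

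These languages can single out each short word and test prefixes and suffixes of length $k-1$. After passing to a subsequence, we may therefore assume that all the $x_i$ and $y_i$ have length at least $k$ and share one prefix and one suffix of length $k-1$. By Lemma 6(i), we may also assume that $(W_k(x_i))$ and $(W_k(y_i))$ follow reduced templates $\mathbf s$ and $\mathbf t$ over $\Gamma=\Sigma^k$.

We claim that $\|\mathbf s\|\le\|\mathbf t\|$, with equality only if $\mathbf s=\mathbf t$. For each $n$, turn $\mathbf s$ into a list of segments as follows.

- Replace each set $D$ by the terms of $w_D^n$, each of which is a segment of length $k$.
- A maximal run $\gamma=\gamma_1\cdots\gamma_r$ of letter atoms equals $W_k(X)$ for a word $X$. If $|X|\le2k-1$, replace $\gamma$ by the segment $X$. Otherwise replace it by $\gamma_1$, then the $|X|-2k$ middle letters of $X$ taken singly, then $\gamma_r$.

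Placing $\Sigma^*$ between and around the segments gives a $(2k-1)$-bounded pattern language $K_n$. For large $i$ we have $x_i\in K_n$. Indeed, when the order is large enough, the windows required for a set atom can be chosen at distance at least $k$ from one another and from both ends of its factor. Hence $y_i\in K_n$ for large $i$.

Fix an $i$ such that $y_i\in K_n$ and $W_k(y_i)$ fits $\mathbf t$, and fix a match of the segments in $y_i$. For each run $\gamma$, consider the windows of $y_i$ from the matched $\gamma_1$ to the matched $\gamma_r$. If the segments of this run are contiguous in $y_i$, these windows spell $\gamma$. Otherwise there are more than $r$ of them, and we select $r+1$, including the first and the last.

This gives a template $\mathbf s_n$ with $\mathbf s_n^{(n)}\mid W_k(y_i)$. It arises from $\mathbf s$ by replacing some runs, possibly none, by runs that are one letter longer and have the same end letters. In particular, it is reduced. Only finitely many templates arise in this way, so one of them, $\mathbf s'$, serves for infinitely many $n$. Lemma 6(ii) gives

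$$\|\mathbf s\|\le\|\mathbf s'\|\le\|\mathbf t\|,$$

and equality throughout forces $\mathbf s=\mathbf s'=\mathbf t$. This proves the claim.

The same argument applies with the two sequences exchanged, so $\mathbf s=\mathbf t$. Fix $i$ such that $W_k(x_i)$ fits $\mathbf s$. For large $j$, the word $W_k(y_j)$ fits $\mathbf s$ with order $|x_i|$, and so has $W_k(x_i)$ as a subword. Then $x_i\le_ky_j$, whence $y_j\in K$, a contradiction. $\square$

## 6 Conclusions

Cano and García pass from disjoint segments to overlapping windows by adding one letter. We have shown that the way back is impossible with unions alone and needs only linear length with all Boolean operations. With unions and intersections, the required length is $\Theta(q^{\lfloor(3k-1)/2\rfloor})$ for fixed $k$ and $q^{3k/2+O(\log k)}$ for fixed $q$.

Two questions remain open: the exact polynomial factor in $\mu(k,q)$ for a fixed alphabet, and whether the length $2k-1$ in Theorem 3 is optimal.
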